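\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\punto}{\hspace*{\fill}$\Box$}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\rel}{\mathit{rel}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Bad}{\mathit{Bad}}

\begin{document}
\sloppy

\title{On the Length of the Chase\\ with an Acyclic Chase Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The chase graph of a constraint set records which constraints can cause
which others to fire. Meier, Schmidt and Lausen showed that stratification,
a condition on the cycles of this graph, guarantees one short chase sequence
but does not exclude infinite ones. We ask how much harm a bad order can do
if the graph has no cycle at all. Every chase sequence is then finite, but
the worst-case length climbs the fast-growing hierarchy. Let $E_1(n)=n^2$ and
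let $E_{h+1}(n)$ be the $n$-th iterate of $E_h$ at $n$. For a fixed set of
TGDs and EGDs whose chase graph is acyclic of height $h\geq 2$, every sequence
on an instance with $n$ values has length at most $E_h(\mathrm{poly}(n))$.
A fixed set of $2h-2$ TGDs attains $E_h(n)$, on instances that also have a
sequence of linear length. In contrast, for a fixed set of single-head TGDs
with an acyclic chase graph, all sequences have polynomial length.
We then classify the problem whether a given TGD can fire on a given instance.
For sets of TGDs with an acyclic chase graph, its data complexity is
\textsc{NExpTime}-complete at height $2$ and $\mathbf{F}_h$-complete at
height $h\geq 3$, and its combined complexity is \textsc{Ackermann}-complete.
As an application of our technique, we show that it is undecidable whether
all chase sequences of a stratified set of TGDs terminate on all instances.
\end{abstract}

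\section{Introduction}

The chase repairs a database instance, one violation at a time, until a given
set of constraints holds. It was introduced for reasoning about
dependencies~\cite{mms1979,bv1984} and now also underlies data
exchange~\cite{fkmp2005} and query answering with ontologies~\cite{blms2011}.
The order of the repairs is left open, and it can decide whether the procedure
stops.

The usual tool for studying this order is the {\it chase graph} of Deutsch,
Nash and Remmel~\cite{dnr2008}. It has an edge from $\alpha$ to $\beta$ if a
step with $\alpha$ can create a new violation of $\beta$. A constraint set is
{\it stratified} if the constraints on each cycle are weakly acyclic.
Stratification was first believed to bound all chase sequences polynomially.
Meier, Schmidt and Lausen~\cite{msl2009} refuted this with a stratified set
that has an infinite sequence. They proved that {\it some} sequence has
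polynomial length, namely one that follows a topological order of the strongly
connected components. To obtain guarantees for all sequences, they changed
the graph.

Their counterexample contains a cycle. This leaves open what remains of the
original claim in the most favourable case: {\it how long can a chase sequence
be if the chase graph is acyclic?} In such a set no constraint can cause
itself to fire, even indirectly, so one would expect a polynomial bound.
Consider, however, the following two constraints, where $c$ is a constant.
\begin{align*}
\sigma &:= D(t)\rightarrow P(t,c)\\
\lambda &:= D(t),P(s,x),P(s,c),A(x,c),A(c,c)\rightarrow
   \exists z\, P(t,z),A(x,z),A(z,c)
\end{align*}
Suppose that $\lambda$ creates a null for some $t$. The null can be used as a
value of $x$ only when $P(t,c)$ is present. But $P(t,c)$ is absent at this
moment, since otherwise $z=c$ would have satisfied the head. So $\lambda$ never
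causes itself to fire, and the only edge of the chase graph leads from $\sigma$
to $\lambda$. Now take the instance $\{D(a_1),\dots,D(a_n),P(o,c),A(c,c)\}$.
If $\sigma$ goes first, the chase ends after $n$ steps. Alternatively, for
$t=a_1,\dots,a_n$ in turn, we may fire $\lambda$ for every usable $x$ and only
then fire $\sigma$. This doubles the number of usable values $n$ times.

We call this mechanism {\it sealing}: the result of a step becomes usable only
after another constraint has made the step redundant. This paper determines
how far it can be pushed. Table~\ref{tab:survey} surveys the results in terms
of the {\it height} of the chase graph, the largest number of vertices on a path.

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
height & worst-case length & can a given TGD fire?\\
\midrule
$1$ & polynomial & first-order definable\\
$2$ & doubly exponential & \textsc{NExpTime}-complete\\
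$3$ & tower of exponentials & \textsc{Tower}-complete\\
$h\geq 3$ & $E_h(n^{\Theta(1)})$ & $\mathbf{F}_h$-complete\\
unbounded & Ackermannian & \textsc{Ackermann}-complete\\
\bottomrule
\end{tabular}
\medskip
\caption{Sets of TGDs with an acyclic chase graph. The set is fixed in the
first four rows and part of the input in the last.}
\label{tab:survey}
\end{table}

{\bf Data-independent bounds.}
Each additional unit of height raises the worst-case length by exactly one
level of the fast-growing hierarchy (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). The upper bound allows EGDs, and the lower bound uses only
TGDs over unary and binary predicates. Thus no primitive recursive function
bounds the cost of a bad order for all sets with an acyclic chase graph. This
stays true if heads have at most two atoms (Proposition~\ref{prop:two}). For
TGDs with one head atom, the expected polynomial bound does hold
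(Theorem~\ref{thm:single}).

{\bf Data-dependent analysis.}
In~\cite{msl2009} a constraint is called {\it irrelevant} for an instance if it
fires in no chase sequence, and irrelevance is shown to be undecidable. For
TGDs with an acyclic chase graph it is decidable, and we determine its
complexity at every height (Theorem~\ref{thm:rel}). The long sequences turn out
to be able to carry arbitrary computations of comparable length.

{\bf Application.}
If no TGD with an existential variable is reachable from a cycle of the chase
graph, all sequences terminate. We show that termination of all sequences is
undecidable once such TGDs may be successors of cycles, even if they have no
outgoing edges (Theorem~\ref{thm:undec}). Hence no algorithm can tell for which
stratified sets the original termination claim of~\cite{dnr2008} is true.

{\bf Earlier work.}
On TGDs, the edges of the chase graph are the {\it positive reliances} of
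Gonz\'alez et al.~\cite{gikm2022}, who test real ontologies for acyclicity of
this graph. It refines the graph of rule dependencies of Baget et
al.~\cite{blms2011}. Further conditions in the style of stratification appear
in~\cite{msl2009,gst2011}, and the influence of the order on the depth of a
derivation is studied in~\cite{dlmu2021}.

Sets with a terminating chase can express non-elementary
queries~\cite{kmr2019}, indeed all decidable homomorphism-closed
ones~\cite{bckrt2021}, but they do not form a decidable class. For a decidable
termination condition, the largest bounds in the size of the data that we know
of are those of Hanisch and Kr\"otzsch~\cite{hk2024}. They are $k$-fold
exponential, with $k$ depending on the constraint set. Acyclicity of the chase
graph is decidable too, and we show that it reaches every primitive recursive
rate of growth. The two phenomena differ: the long sequences
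of~\cite{hk2024} are needed to answer queries, whereas ours are avoidable.

Sealing borrows from the {\it emergency brake} of Kr\"otzsch, Marx and
Rudolph~\cite{kmr2019} (see also~\cite{cglt2025}), a dummy value that satisfies
the heads of TGDs once a certain atom is derived. There the brake stops the
chase. We make it a precondition for using the nulls, which removes edges from
the chase graph.

{\bf Structure.}
Section~\ref{sec:prel} fixes notation. Section~\ref{sec:ind} proves the length
bounds, and Section~\ref{sec:dep} treats irrelevance. Section~\ref{sec:app}
contains the application to stratified sets, and Section~\ref{sec:concl}
concludes.

\section{Preliminaries}
\label{sec:prel}

{\bf General mathematical notation.}
We write $[n]$ for $\{1,\dots,n\}$ and $f^k$ for the $k$-th iterate of a
function $f$. For $n\geq 2$ we define
\[E_1(n):=n^2,\qquad E_{h+1}(n):=E_h^{\,n}(n).\]
These values increase with $n$ and with $h$. We have $E_2(n)=n^{2^n}$, and
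$E_3(n)$ grows like a tower of exponentials of height linear in $n$.

\medskip\noindent
{\bf Databases and constraints.}
A {\it value} is a constant or a labeled null. An {\it instance} $I$ is a finite
set of atoms over values, and $\dom(I)$ is the set of values in $I$. The $i$-th
{\it position} of a predicate $R$ is written $R^i$. A {\it constraint} is a
tuple generating dependency (TGD)
$\phi(\bar x)\rightarrow\exists\bar y\,\psi(\bar x,\bar y)$ or an equality
generating dependency (EGD) $\phi(\bar x)\rightarrow x_i=x_j$. The {\it body}
$\phi$ and the {\it head} $\psi$ are conjunctions of atoms over variables and
constants, which we also treat as sets. The variables $\bar x$ are universally
quantified, and all of them occur in $\phi$. Those that occur in $\psi$ form the
{\it frontier}. A TGD is {\it full} if $\bar y$ is empty and {\it single-head}
if $\psi$ is one atom. Constraint sets are finite.

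\medskip\noindent
{\bf Chase.}
A {\it trigger} $\alpha(\bar a)$ is a constraint with values $\bar a$
substituted for $\bar x$. It is {\it violated} in $I$ if
$I\not\models\alpha(\bar a)$, and only then can it {\it fire}. For a TGD, the
step adds $\psi(\bar a,\bar n)$, where $\bar n$ are distinct fresh nulls. For an
EGD, it replaces one of the two values, which must be a null, by the other
throughout the instance; if both are constants, the chase fails and stops. An
{\it oblivious step} is like a TGD step but only requires
$\phi(\bar a)\subseteq I$.

A {\it run} is a finite or infinite sequence of (non-oblivious) steps, and a
{\it chase sequence} is a run that is infinite or cannot be continued. Every
finite run extends to a chase sequence. A set $\Sigma$ is {\it terminating} if
all its chase sequences, on all instances, are finite. As in~\cite{msl2009}, we
do not require sequences to be {\it fair}, i.e.~to satisfy every violated
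trigger eventually. This matters only for infinite sequences, and
Theorem~\ref{thm:undec} covers both conventions.

\section{Data-independent Bounds}
\label{sec:ind}

We first recall the chase graph and derive the upper bound. We then isolate the
sealing argument, use it for the lower bound, and examine the role of the
number of head atoms.

\subsection{The Chase Graph}

\begin{definition}\em (see \cite{dnr2008})
For constraints $\alpha,\beta$ we write $\alpha\prec\beta$ if there are a step
with $\alpha$ from some instance $I$ to an instance $J$ and a tuple $\bar b$
such that $I\models\beta(\bar b)$ and $J\not\models\beta(\bar b)$. The
{\it chase graph} of $\Sigma$ is $G(\Sigma):=(\Sigma,\prec)$. \punto
\end{definition}

The relation $\prec$ is decidable; on TGDs it is
$\Sigma_2^{\mathrm P}$-complete~\cite{gikm2022}. We will not need the
definition of weak acyclicity~\cite{fkmp2005}. We only use that sets of full
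TGDs and EGDs are weakly acyclic, and hence terminating.

\begin{definition}\em
A set $\Sigma$ has {\it height} $h$ if $G(\Sigma)$ is acyclic (in particular,
has no loops) and its longest path has $h$ vertices. In that case the
{\it rank} of $\alpha\in\Sigma$ is the largest number of vertices on a path that
starts in $\alpha$. \punto
\end{definition}

Thus a bound on the height always includes acyclicity. Ranks strictly decrease
along edges. The length bound rests on the following observation.

\begin{lemma}\label{lem:count}\em
In a run in which no $\alpha$ with $\alpha\prec\beta$ fires, the number of steps
with $\beta$ is at most the number of triggers of $\beta$ that are violated in
the first instance.
\end{lemma}

\pf No step of the run turns a satisfied trigger of $\beta$ into a violated
one. A trigger that fires is satisfied afterwards: for a TGD its head has been
added, and for an EGD one of its values has disappeared. \punto

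\medskip
Let $\Sigma^\circ$ be the set of constraints that lie on a cycle of $G(\Sigma)$
or are reachable from one. The next proposition is simple, and its special case
$\Sigma^\circ=\emptyset$ may well be folklore.

\begin{proposition}\label{prop:peel}\em
A set $\Sigma$ of TGDs and EGDs is terminating if and only if $\Sigma^\circ$ is.
In particular, $\Sigma$ is terminating if all TGDs in $\Sigma^\circ$ are full.
\end{proposition}

\pf A run with $\Sigma^\circ$ is a run with $\Sigma$. Conversely, consider an
infinite run with $\Sigma$. The set $\Sigma\setminus\Sigma^\circ$ contains no
cycle and is closed under predecessors. By induction along a topological order,
each of its members fires finitely often: apply Lemma~\ref{lem:count} to the
part of the run after the last step with a predecessor. So an infinite suffix
of the run uses only $\Sigma^\circ$. \punto

\subsection{The Upper Bound}

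By the {\it size} of an instance we mean the number of values that occur in it
or in $\Sigma$. Let $r:=|\Sigma|$, and let $v\geq1$ and $e\geq1$ bound the
numbers of universal and of existential variables in a constraint. An instance
of size at most $N$ violates at most $rN^v$ triggers, and a step increases the
size by at most $e$.

\begin{theorem}\label{thm:upper}\em
Let $\Sigma$ be a set of TGDs and EGDs of height at most $h$, and let
$\kappa:=v+\lceil\log_2(1+e(r+1))\rceil$. For $N\geq2$, every chase sequence on
an instance of size at most $N$ has length at most $E_h(N^{2\kappa})$.
\end{theorem}

\pf Define $u_0(N):=N+e$ and $u_{i+1}(N):=u_i^{\,rN^v+1}(N)$. These functions
are monotone and satisfy $u_i(N)\geq N$. We claim that a run of length $\ell$
that starts with size at most $N$ and uses only ranks at most $i$ satisfies
\[N+e(\ell+1)\leq u_i(N).\]
For $i=0$ the run is empty. Consider a run that uses ranks at most $i+1$. No
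predecessor of a constraint of rank $i+1$ fires in it. By
Lemma~\ref{lem:count}, it has $m\leq rN^v$ steps of rank $i+1$. They separate
$m+1$ runs of lengths $\ell_0,\dots,\ell_m$ that use ranks at most $i$. Put
$N_0:=N$ and $N_{j+1}:=N_j+e(\ell_j+1)$. The $j$-th of these runs starts with
size at most $N_j$, so $N_{j+1}\leq u_i(N_j)$ by induction. Hence
$N+e(\ell+1)=N_{m+1}\leq u_i^{m+1}(N)\leq u_{i+1}(N)$, as claimed.

It remains to estimate $u_h$. By the choice of $\kappa$ we have
$u_1(N)=N+e(rN^v+1)\leq N^\kappa$. This settles $h=1$ and shows that
$rN^v+1\leq N^\kappa$. Therefore $u_2(N)\leq N^{\kappa^{N^\kappa}}$. Since
$\kappa^{N^\kappa}\leq 2^{\kappa N^\kappa}\leq 2^{N^{2\kappa}}$, the inequality
\[\bigl(u_i(N)\bigr)^{2\kappa}\leq E_i(N^{2\kappa})\quad\text{for all }N\geq2\]
holds for $i=2$. If it holds for $i$, then applying it $rN^v+1$ times gives
$(u_{i+1}(N))^{2\kappa}\leq E_i^{\,rN^v+1}(N^{2\kappa})\leq
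E_{i+1}(N^{2\kappa})$. \punto

\subsection{Sealing}

The proof above allows a step of high rank to profit from all the nulls created
by constraints of low rank, although no edge leads back from them. The next
lemma shows how this can really happen.

\begin{definition}\label{def:producer}\em
Fix a constant $c$ and let $P$ be a binary predicate. A TGD $\alpha$ is a
{\it $P$-producer} if
\begin{itemize}
\item it has exactly one existential variable $z$, which occurs in every head
atom,
\item its head has exactly one $P$-atom, of the form $P(t,z)$ with $t$
universal, and
\item replacing $z$ by $c$ in any other head atom yields a body atom of
$\alpha$. \punto
\end{itemize}
\end{definition}

One may read $P(t,z)$ as ``$z$ lies in box $t$'' and $P(t,c)$ as ``box $t$ is
sealed''. A producer cannot put anything into a sealed box. The constraint
$\lambda$ from the Introduction is a $P$-producer.

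\begin{lemma}\label{lem:seal}\em
Let $\alpha$ be a $P$-producer. Let $\beta$ be a TGD such that, for every
variable $x$ in its body,
\begin{itemize}
\item[(a)] $x$ occurs in the body of $\beta$ in a position in which $z$ does not
occur in the head of $\alpha$, or
\item[(b)] the body of $\beta$ contains $P(s,x)$ and $P(s,c)$ for some
variable $s$.
\end{itemize}
Then $\alpha\not\prec\beta$.
\end{lemma}

\pf Suppose that $\alpha(\bar a)$ fires in $I$ with result $J$ and fresh null
$n$, and that $I\models\beta(\bar b)$ but $J\not\models\beta(\bar b)$. As
$I\subseteq J$, the body of $\beta(\bar b)$ is contained in $J$ but not in $I$.
All new atoms contain $n$, so $\bar b$ assigns $n$ to some variable $x$. In $J$
the null $n$ occurs only in the positions of $z$. Hence (a) fails for $x$, and
(b) holds.

The only $P$-atom of $J$ that contains $n$ is $P(t_0,n)$, where $t_0$ is the
value of $t$ in $\bar a$. So $\bar b$ assigns $t_0$ to $s$, and
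$P(t_0,c)\in J$. This atom does not contain $n$ and therefore lies in $I$.
Together with the body of $\alpha(\bar a)$ it satisfies the head of
$\alpha(\bar a)$ with $z=c$. So $\alpha(\bar a)$ was not violated in $I$, a
contradiction. \punto

\subsection{The Lower Bound}
\label{sec:lower}

Fix $h\geq2$ and put $d:=h-1$. We use a unary predicate $D$, binary predicates
$A_1,A_2$, and binary {\it box predicates} $P_1,\dots,P_d$. For $j\in[d]$ we
abbreviate
\[\rel_0(x):=D(x),\quad \rel_j(x):=P_j(s,x),P_j(s,c),\quad
V(x):=A_1(x,c),A_2(x,c),\]
where $s$ is a new variable in each occurrence. For a value $a$, we say that
$\rel_j(a)$ holds if it does so for some value of $s$. Thus $a$ is
``released'' when it lies in a sealed box.

\begin{definition}\em
The set $\Sigma_h$ consists of the following TGDs for $j\in[d]$.
\begin{align*}
\sigma_j:={}& \rel_{j-1}(t)\rightarrow P_j(t,c)\\
\lambda_j:={}& \rel_{j-1}(t),\rel_d(x),\rel_d(y),V(x),V(y),V(c)\\
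 &\qquad\rightarrow\exists z\,P_j(t,z),A_1(x,z),A_2(y,z),V(z)
\end{align*}
The instance $I_n$ has the $n+3$ constants $c,o,a_0,\dots,a_n$. It consists of
$D(a_0)$, $P_d(o,c)$, $V(c)$ and, for $i\in[n]$, of $D(a_i)$, $P_d(o,a_i)$,
$V(a_i)$. \punto
\end{definition}

The value $a_0$ is a spare that will be used in Section~\ref{sec:dep}.

\begin{theorem}\label{thm:lower}\em
For $h\geq2$, the set $\Sigma_h$ has height at most $h$. For $n\geq2$, it has a
chase sequence on $I_n$ of length at least $E_h(n)$, and another of length at
most $(h-1)(n+3)$.
\end{theorem}

\pf {\it Height.} Each $\lambda_j$ is a $P_j$-producer. Moreover, in every body
of $\Sigma_h$,
\begin{itemize}
\item[($*$)] each variable occurs in $D^1$, or in the first position of a box
predicate, or as the variable $x$ of a pair $P(s,x),P(s,c)$ with a box
predicate $P$.
\end{itemize}
Among the positions of $D$ and of the box predicates, $z$ occurs in the head of
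$\lambda_j$ only in $P_j^2$. So ($*$) implies the hypothesis of
Lemma~\ref{lem:seal}, and $\lambda_j$ has no outgoing edge. An edge from
$\sigma_j$ must lead to a constraint with $P_j$ in its body, that is, to
$\sigma_{j+1}$ or to some $\lambda_i$. Hence a path has at most $d+1=h$
vertices.

{\it The short sequence.} Fire the $\sigma_j$ exhaustively. This takes at most
$d(n+3)$ steps. Afterwards $z=c$ satisfies every trigger of a $\lambda_j$ whose
body holds.

{\it The long sequence.} In an instance that contains $I_n$, call a value $x$ a
{\it seed} if $\rel_d(x)$ and $V(x)$ hold. Call $t$ a {\it $j$-ticket} if
$\rel_{j-1}(t)$ holds and there is no atom of the form $P_j(t,\cdot)$. To
{\it spend} a $j$-ticket $t$ on a set $Y$ of pairs of seeds means to fire
$\lambda_j$ with $t,x,y$ for each $(x,y)\in Y$, and then to fire $\sigma_j$
with $t$.

All these triggers are violated when their turn comes. Indeed, when $(x,y)$ is
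treated, every $z$ with $P_j(t,z)$ is a null that was created for another pair
$(x',y')$. The only $A_1$- and $A_2$-atoms with second argument $z$ are
$A_1(x',z)$ and $A_2(y',z)$, so $z$ does not satisfy the head for $(x,y)$. Also,
$P_j(t,c)$ is absent until the last step. Afterwards the $|Y|$ new nulls satisfy
$\rel_j$ and $V$. They are $(j+1)$-tickets if $j<d$, and seeds if $j=d$. All
seeds and all other tickets keep their status.

We prove the following by downward induction on $j\in[d]$.
\begin{quote}
Given a $j$-ticket $t$ and $m\geq2$ seeds, there is a finite run that creates at
least $E_{d-j+1}(m)$ nulls that are seeds at its end. Of the tickets present at
its start, it spends only $t$.
\end{quote}
For $j=d$, spend $t$ on all $m^2$ pairs. For $j<d$, spend $t$ on the $m$ pairs
$(x,x)$, which yields $m$ new $(j+1)$-tickets. Apply the induction hypothesis
to these tickets one after the other, starting with the given seeds and then
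always using the seeds just produced. The last application creates at least
$E_{d-j}^{\,m}(m)=E_{d-j+1}(m)$ seeds.

In $I_n$ the values $a_1,\dots,a_n$ are both seeds and $1$-tickets. Using these
$n$ tickets in the same manner creates at least $E_d^{\,n}(n)=E_h(n)$ nulls,
each in a step of its own. \punto

\begin{example}\em
The set $\Sigma_2$ has two TGDs, and its chase graph is a single edge. On $I_n$
it can run for $n^{2^n}$ steps. The four TGDs of $\Sigma_3$ already exceed
every elementary bound. \punto
\end{example}

The common heuristic of preferring full TGDs does not remove the problem. Add
to the head of $\sigma_j$ an atom $H_j(t,w)$ with a new predicate and an
existential variable $w$. Then no TGD is full, and the proof is unchanged.

\subsection{The Number of Head Atoms}

The construction needs that one step with $\sigma_j$ makes many triggers of
$\lambda_j$ redundant. This is possible because the frontier of $\lambda_j$ is
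spread over several head atoms. Two atoms are enough.

\begin{proposition}\label{prop:two}\em
For $h\geq2$ there is a set of TGDs of height at most $h+1$, with at most two
atoms in each head, that has a chase sequence of length at least $E_h(n)$ on
$I_n$ for every $n\geq2$.
\end{proposition}

\pf Keep the $\sigma_j$ and replace the $\lambda_j$ by
\begin{align*}
\pi&:=\rel_d(x),\rel_d(y)\rightarrow T(x,y,c),\\
\lambda'_j&:=\rel_{j-1}(t),T(x,y,c)\rightarrow\exists z\,P_j(t,z),T(x,y,z).
\end{align*}
Each $\lambda'_j$ is a $P_j$-producer. Its variables $x,y$ satisfy
condition~(a) of Lemma~\ref{lem:seal}, and all other body variables in the set
satisfy ($*$). So $\lambda'_j$ has no outgoing edge. Give $\sigma_j$ the number
$j$, give $\pi$ the number $d+1$, and give each $\lambda'_j$ the number $d+2$.
The numbers increase along edges, which bounds the height. The long sequence is
built as before, where a seed is now any value that satisfies $\rel_d$. Before a
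pair $(x,y)$ is used, we fire $\pi$ for it unless $T(x,y,c)$ is present. \punto

\medskip
With one head atom, an atom that makes a trigger redundant contains all its
frontier values. The next proof shows that a body must then contain a separate
atom for each hidden generation of nulls.

\begin{theorem}\label{thm:single}\em
Let $\Sigma$ be a fixed set of single-head TGDs with an acyclic chase graph.
There is a polynomial $Q$ such that every chase sequence on an instance $I$ has
length at most $Q(|\dom(I)|)$.
\end{theorem}

\pf Let $h$ be the height of $\Sigma$ and $b$ the largest number of atoms in a
body. Fix a chase sequence. Constants and the values of $I$ have {\it depth}
$0$. A fresh null has depth one more than the largest depth of a frontier value
of its trigger, where $\max\emptyset=0$. The depth of an atom is the largest
depth of its values. The {\it level} of a TGD is the largest number of vertices
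on a path that ends in it. Levels strictly increase along edges.

We show by induction on $j\geq1$ that TGDs of level $j$ add only atoms of depth
at most $j(b+1)$. Put $\delta:=(j-1)(b+1)$. Let a trigger $\beta(\bar b)$ of
level $j$, with body $B$, fire in the instance $K$. We claim:
\begin{quote}
If $k>\delta$ and $B$ has an atom of depth at least $k$, then $B$ has an atom of
depth exactly $k$.
\end{quote}
Among the atoms of $B$ of depth at least $k$, let $A$ be the one that was added
last, say by $\alpha(\bar a)$. Since $k>\delta$, the level of $\alpha$ is at
least $j$, so $\alpha\not\prec\beta$. Let $K'$ be the union of
$B\setminus\{A\}$ and the body of $\alpha(\bar a)$. Then $A\notin K'$, so
$K'\models\beta(\bar b)$. The nulls created together with $A$ do not occur in
$K'$: they have the same depth as $A$, so another atom of $B$ containing one of
them would be later than $A$ and of depth at least $k$.

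If $\alpha(\bar a)$ were violated in $K'$, it could thus fire there with result
$K'\cup\{A\}$. This instance contains $B$ and is contained in $K$, so it
violates $\beta(\bar b)$. That would give $\alpha\prec\beta$. Hence some atom
$A'\in K'$ satisfies the head of $\alpha(\bar a)$. It was absent when
$\alpha(\bar a)$ fired in our sequence. So it belongs to $B\setminus\{A\}$ and
was added after $A$, and by the choice of $A$ its depth is less than $k$. As
$A'$ contains all frontier values of $\alpha(\bar a)$, the depth of $A$ is at
most $k$. This proves the claim.

Since $B$ has at most $b$ atoms, their depths are at most $\delta+b$. The atom
added by $\beta(\bar b)$ therefore has depth at most $\delta+b+1=j(b+1)$, which
completes the induction.

A TGD fires at most once for each tuple of frontier values. So if
$N_k\geq 1$ bounds the number of values of depth at most $k$, we may take
$N_{k+1}=N_k+erN_k^v$. All values have depth at most $h(b+1)$. The length of the
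sequence is thus at most $rN_{h(b+1)}^v$, which is polynomial in $|\dom(I)|$.
\punto

\section{Data-dependent Analysis}
\label{sec:dep}

We now turn from the length of the sequences on an instance to what can happen
in them.

\begin{definition}\em (see \cite{msl2009})
A constraint $\alpha\in\Sigma$ is {\it $(I,\Sigma)$-relevant} if it fires in
some chase sequence with $\Sigma$ on $I$, and {\it $(I,\Sigma)$-irrelevant}
otherwise. \punto
\end{definition}

We use the complexity classes of Schmitz~\cite{s2016}. Let $F_0(x):=x+1$,
$F_{k+1}(x):=F_k^{\,x+1}(x)$ and $F_\omega(x):=F_{x+1}(x)$. For
$3\leq h\leq\omega$, let $\mathcal F_{<h}$ be the class of functions computable
in time $O(F_k^{\,i}(n))$ for some $k<h$ and some $i$. Then
\[\mathbf F_h:=\bigcup_{p\in\mathcal F_{<h}}\textsc{DTime}\bigl(F_h(p(n))\bigr).\]
Hardness refers to many-one reductions in $\mathcal F_{<h}$, and each
$\mathbf F_h$ has complete problems~\cite[Section~2.3]{s2016}. The class
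$\mathbf F_3$ is called \textsc{Tower}, and $\mathbf F_\omega$ is called
\textsc{Ackermann}.

\begin{theorem}\label{thm:rel}\em
Consider the problem whether $\alpha$ is $(I,\Sigma)$-relevant, where $\Sigma$
is a set of TGDs with an acyclic chase graph.
\begin{itemize}
\item[(a)] For fixed $\Sigma$ of height $1$ and fixed $\alpha$, it is
first-order definable.
\item[(b)] For fixed $\Sigma$ of height at most $2$ and fixed $\alpha$, it is in
\textsc{NExpTime}. For some such $\Sigma$ and $\alpha$ it is
\textsc{NExpTime}-complete.
\item[(c)] Let $3\leq h<\omega$. For fixed $\Sigma$ of height at most $h$ and
fixed $\alpha$, it is in $\mathbf F_h$. For some such $\Sigma$ and $\alpha$ it
is $\mathbf F_h$-complete.
\item[(d)] With $\Sigma$ and $\alpha$ as part of the input, it is
\textsc{Ackermann}-complete.
\end{itemize}
\end{theorem}

The rest of this section proves the theorem.

\subsection{Membership}

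We first compare the two scales of functions.

\begin{lemma}\label{lem:scale}\em
For $3\leq h<\omega$ and $x\geq2$ we have $F_h(x-1)<E_h(x)\leq F_h(2x)$ and
$2^{E_h(x)}\leq E_h(x+1)$.
\end{lemma}

\pf Put $f_k(x):=F_k(x-1)+1$. Then $f_1(x)=2x$ and $f_{k+1}(x)=f_k^{\,x}(x)$.
So $f_k(x)\leq E_k(x)$ for $k\geq1$, which is the first inequality. From
$f_2(x)=x2^x$ we get $E_2(x)\leq f_2(f_2(x))$ and $2f_2(x)\leq f_2(2x)$. Hence
$2E_3(x)\leq f_2^{\,2x}(2x)=f_3(2x)$. If $2E_h(x)\leq f_h(2x)$ for all $x$, then
$2E_{h+1}(x)\leq f_h^{\,x}(2x)\leq f_{h+1}(2x)$. Since $f_h(2x)\leq F_h(2x)$,
the second inequality follows. Finally,
$E_h(x+1)\geq E_{h-1}(E_h(x))\geq E_2(E_h(x))\geq 2^{E_h(x)}$. \punto

\medskip
By the last inequality, an elementary overhead on $E_h(x)$ is absorbed by adding
a constant to $x$, and this constant does not depend on $h\geq3$.

\medskip\noindent
{\bf Proof of the upper bounds in Theorem~\ref{thm:rel}.}
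(a)~No step creates a violation, so $\alpha$ is relevant if and only if
$I\not\models\alpha$.

(c),~(d)~We search through all runs, up to the names of nulls. By
Theorem~\ref{thm:upper}, the time needed is elementary in $E_h(N^{2\kappa})$ and
the length of the input. The number $N^{2\kappa}$ is polynomial in the input for
fixed $\Sigma$, and at most exponential in general. In (d) we can take
$h=\max\{3,|\Sigma|\}$. Lemma~\ref{lem:scale} gives both bounds.

(b)~Take a finite run whose last step uses $\alpha$. By Lemma~\ref{lem:count} it
has $m\leq rN^v$ steps of rank $2$. Say that step $p$ {\it supports} step $q$ if
$p$ introduces an atom, not present before, of the body of the trigger fired in
$q$. In that case the trigger becomes violated in one of the steps
$p,\dots,q-1$. That step has rank $2$, because constraints of rank $1$ have no
outgoing edges. Hence a chain of supports has at most $m+1$ members.

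Each step has at most $b$ supporters, where $b$ is the largest number of atoms
in a body. Keep only the last step and its direct and indirect supporters. These
at most $(b+1)^m$ steps form a run: all bodies are still present, and a head
that was not satisfied in the original instance is not satisfied in a
subinstance. So it suffices to guess and verify a run of exponential length.
\punto

\subsection{Hiding a Computation}

For hardness we let the nulls carry a computation. The difficulty is that the
dummy value $c$ must satisfy every head, and so looks like the result of every
computation step. We have to prevent the computation from continuing with it,
and we use further dummy values for this purpose.

\begin{definition}\em
A {\it constructor} is a constant-free TGD
$\phi(\bar x)\rightarrow\exists z\,\psi(\bar x,z)$ over unary and binary
predicates, with non-empty body, in which every head atom has the form $U(z)$
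or $R(x,z)$ with $x$ in $\bar x$. A {\it round} picks one constructor and a set
of its triggers whose bodies are present, and performs one oblivious step for
each of them. \punto
\end{definition}

Let $\Pi$ be a set of constructors with a distinguished unary predicate $\Acc$.
We assume that its predicates differ from all others used below. Choose $k$ so
that the universal variables of each $\rho\in\Pi$ can be listed as
$x_1,\dots,x_k$, with repetitions if necessary. Let
$C:=\{c,g_1,\dots,g_k\}$ with new constants $g_i$. We add binary predicates
$L_1,\dots,L_k$, a box predicate $M$ and a unary predicate $\mathit{Goal}$. We
write $\rel_M(x):=M(s,x),M(s,c)$, again with a new $s$ each time, and
\begin{align*}
W(x):={}&\{R(x,g)\mid R\text{ a binary predicate of }\Pi,\ g\in C\}\\
 &\cup\{L_i(x,g)\mid i\in[k],\ g\in C\setminus\{g_i\}\}.
\end{align*}
Let $\Gamma$ be the set of all atoms with arguments in $C$ whose predicate
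belongs to $\Pi$ or is one of the $L_i$.

\begin{definition}\em
Let $h\geq2$ and $d=h-1$. The set $\Sigma_h[\Pi]$ extends $\Sigma_h$ by the
following TGDs, for $g\in C$ and
$\rho=(\phi\rightarrow\exists z\,\psi)\in\Pi$.
\begin{align*}
\mu_g:={}&\rel_{d-1}(t)\rightarrow M(t,g)\\
\hat\rho:={}&\phi(\bar x),\ \Gamma,\
   \textstyle\bigwedge_{i\in[k]}\bigl(M(t,g_i),\rel_M(x_i),W(x_i)\bigr)\\
 &\qquad\rightarrow\exists z\ M(t,z),\ \psi(\bar x,z),\ W(z),\
   \textstyle\bigwedge_{i\in[k]}L_i(x_i,z)\\
\gamma:={}&\rel_M(x),\Acc(x)\rightarrow\mathit{Goal}(x)
\end{align*}
Let $J$ be an instance over the predicates of $\Pi$ with no value in
$C\cup\dom(I_n)$. The instance $I_n[J]$ consists of $I_n$, $J$, $\Gamma$,
$M(o,c)$, the atoms $\mathit{Goal}(g)$ for $g\in C$, and $M(o,a)$, $W(a)$ for
$a\in\dom(J)$. \punto
\end{definition}

\begin{lemma}\label{lem:sim}\em
Let $n\geq2$. Put $m:=n$ if $h=2$, and $m:=E_h(n)$ if $h\geq3$.
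\begin{itemize}
\item[(i)] $\Sigma_h[\Pi]$ has height at most $h$.
\item[(ii)] If $\gamma$ is $(I_n[J],\Sigma_h[\Pi])$-relevant, then $\Acc$ is
non-empty in every finite or infinite model of $\Pi$ that contains $J$.
\item[(iii)] If at most $m$ rounds with $\Pi$ lead from $J$ to an instance with
an $\Acc$-atom, then $\gamma$ is $(I_n[J],\Sigma_h[\Pi])$-relevant.
\end{itemize}
\end{lemma}

\pf (i)~Each $\hat\rho$ is an $M$-producer: replacing $z$ by $c$ in a head atom
other than $M(t,z)$ gives an atom of $\Gamma$ or of some $W(x_i)$. All bodies
satisfy ($*$), with $M$ counted among the box predicates. By
Lemma~\ref{lem:seal}, neither the $\lambda_j$ nor the $\hat\rho$ have outgoing
edges. The same holds for $\gamma$, since $\mathit{Goal}$ occurs in no body.
Give $\sigma_j$ the number $j$, each $\mu_g$ the number $d$, and all other TGDs
the number $d+1$. The head predicate of $\sigma_j$ or $\mu_g$ occurs only in
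bodies of TGDs with a larger number. So numbers increase along edges.

(ii)~A trigger of $\hat\rho$ that assigns an element of $C$ to some $x_i$ is
never violated, because its body satisfies its head with $z=g_i$. Indeed,
$M(t,g_i)$ is a body atom. The atoms $L_i(x_i,g_i)$, $W(g_i)$ and $U(g_i)$ lie
in $\Gamma$. The atoms $R(x_j,g_i)$, and $L_j(x_j,g_i)$ for $j\neq i$, lie in
$W(x_j)$.

Call an atom {\it proper} if its predicate belongs to $\Pi$ and it contains no
element of $C$. Initially the proper atoms are those of $J$. By the previous
paragraph, a step with $\hat\rho$ acts on the proper atoms as an oblivious step
with $\rho$. No other step changes them. By induction, at every point of a run
the proper atoms map homomorphically into any model of $\Pi$ that contains $J$.
Since $\mathit{Goal}$ holds on $C$ from the start, $\gamma$ can fire only on a
proper $\Acc$-atom.

(iii)~We first obtain $m$ distinct $d$-tickets. For $h=2$ these are
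$a_1,\dots,a_n$. For $h\geq3$, perform the long run from the proof of
Theorem~\ref{thm:lower}. It yields at least $m$ seeds and leaves the $1$-ticket
$a_0$ unspent. Spend $a_0$, then one of the resulting $2$-tickets, and so on up
to a $(d-1)$-ticket, each on $m$ pairs of seeds. This produces $m$ $d$-tickets.
In both cases no ticket $t$ among them occurs in an atom $M(t,\cdot)$.

We simulate each round with its own ticket $t$. We maintain that the proper
atoms form the current instance of $\Pi$, and that all their values satisfy
$\rel_M$ and $W$. Let $\rho$ be the constructor of the round. Fire
$\mu_{g_1},\dots,\mu_{g_k}$ with $t$, then $\hat\rho$ with $t$ for each tuple
$\bar b=(b_1,\dots,b_k)$ of the round, and finally $\mu_c$ with $t$.

We check that the trigger for $\bar b$ is violated. A value $z$ with $M(t,z)$ is
either some $g_i$ or a null created in this round for a different tuple. The
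first kind does not satisfy the head, because all atoms $L_i(\cdot,g_i)$ lie in
$\Gamma$ and $b_i\notin C$. The second kind does not either, because the atoms
$L_i(\cdot,z)$ record the other tuple. The step with $\mu_c$ establishes
$\rel_M$ for the new nulls, and they satisfy $W$ by construction.

In the end some $x\notin C$ satisfies $\Acc(x)$ and $\rel_M(x)$, so $\gamma$ can
fire. \punto

\subsection{Hardness}

\noindent
{\bf Proof of the lower bound in Theorem~\ref{thm:rel}(b).}
The following tiling problem is \textsc{NExpTime}-complete (see~\cite{p1994}).
The input consists of a set of tiles, horizontal and vertical compatibility
relations, a start tile, and $n\geq2$ in unary. A square array of tiles is
{\it valid} if adjacent tiles are compatible. The question is whether some valid
square of side $2^n$ has the start tile in its upper left corner. We build large
squares from overlapping smaller ones, an idea of Dantsin and
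Voronkov~\cite{dv1997}.

Let $\mathcal M$ be the structure whose elements are the numbers $1,\dots,n$ and
the valid squares of side $2^i$ for $0\leq i\leq n$. Tiles are squares of side
$1$. For a square $x$ of side $2^i$ with $i\geq1$, the structure contains
$\mathit{Lev}(i,x)$, the atom $\mathit{Cor}(u,x)$ for the upper left tile $u$ of
$x$, and $B_{ab}(y,x)$ for the quadrant $y$ of $x$ in row $a\in\{0,1\}$ and
column $b\in\{0,1\}$. It also contains $S(i,i+1)$ for $i<n$, $\mathit{Last}(n)$,
and $\mathit{Start}(u)$ for the start tile $u$. The predicate $\Acc$ is empty.
Let $\Pi$ consist of the two constructors
\begin{align*}
&\mathit{Lev}(l,x_{11}),S(l,l'),\mathit{Cor}(u,x_{11}),
  \bigwedge_{p,q\in[3]}\ \bigwedge_{a,b\in\{0,1\}}B_{ab}(y_{p+a,q+b},x_{pq})\\
&\qquad\rightarrow\exists z\ \mathit{Lev}(l',z),\mathit{Cor}(u,z),
  \bigwedge_{a,b\in\{0,1\}}B_{ab}(x_{1+2a,1+2b},z),\\
&\mathit{Lev}(l,x),\mathit{Last}(l),\mathit{Cor}(u,x),\mathit{Start}(u)
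  \rightarrow\exists z\,\Acc(z).
\end{align*}
Let $J$ be the restriction of $\mathcal M$ to the numbers and the squares of
side at most $2$. The set $\Pi$ is fixed, and $I_n[J]$ is computable in
polynomial time.

The structure $\mathcal M$ satisfies the first constructor. In a match of its
body the sixteen squares $y_{pq}$ have equal size. They form a square of side at
most $2^n$ in which any two adjacent tiles lie in a common $x_{pq}$, so this
square is valid. If the tiling problem has no solution, then $\mathcal M$ also
satisfies the second constructor, and $\gamma$ is irrelevant by
Lemma~\ref{lem:sim}(ii).

Suppose that there is a solution. In round $i=1,\dots,n-1$ we create one null
for each valid square of side $2^{i+1}$, from the values that represent its nine
overlapping subsquares $x_{pq}$. Distinct squares give distinct triggers. Round
$n$ creates an $\Acc$-atom. By Lemma~\ref{lem:sim}(iii), $\gamma$ is
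$(I_n[J],\Sigma_2[\Pi])$-relevant. \punto

\medskip\noindent
{\bf Proof of the lower bounds in Theorem~\ref{thm:rel}(c) and (d).}
A two-counter machine has configurations $(q,m_1,m_2)$. An instruction changes
the state from $q$ to $q'$ and increments a counter, decrements a positive
counter, or checks that a counter is zero. We use Minsky's
simulation~\cite{m1967}. For every deterministic Turing machine there are a
two-counter machine and an elementary encoding $w\mapsto m_w$ such that the
state $q_{\rm acc}$ is reachable from $(q_0,m_w,0)$ if and only if $w$ is
accepted. In that case it is reached after a number of steps that is elementary
in $|w|$ and the running time of the Turing machine.

Given a two-counter machine, let $\Pi$ contain
$S(x,y)\rightarrow\exists z\,S(y,z)$ and, for each instruction from $q$ to $q'$
on counter $i$, the constructor
\[Q_q(x),R_1(u_1,x),R_2(u_2,x),\theta\rightarrow
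 \exists z\,Q_{q'}(z),R_1(u'_1,z),R_2(u'_2,z).\]
Here $u'_{3-i}$ is $u_{3-i}$. The atom $\theta$ is $S(u_i,u'_i)$ for an
increment and $S(u'_i,u_i)$ for a decrement. For a zero test it is $Z(u_i)$,
and $u'_i$ is $u_i$. We put $\Acc:=Q_{q_{\rm acc}}$.

Let $\mathcal M_w$ be the structure whose elements are the non-negative integers
and the configurations reachable from $(q_0,m_w,0)$. It contains $Z(0)$, all
$S(i,i+1)$, and $Q_q(x)$, $R_1(m_1,x)$, $R_2(m_2,x)$ for each such configuration
$x=(q,m_1,m_2)$. It is a model of $\Pi$. Let $J_w$ be its restriction to
$0,\dots,m_w+1$ and the initial configuration. If $w$ is rejected, then $\Acc$
is empty in $\mathcal M_w$. If $q_{\rm acc}$ is reached in $T$ steps, then $2T$
rounds lead from $J_w$ to an $\Acc$-atom: $T$ rounds extend the chain of
numbers, and $T$ rounds follow the computation. By Lemma~\ref{lem:sim}, for
$h\geq3$,
\[\gamma\text{ is }(I_n[J_w],\Sigma_h[\Pi])\text{-relevant}
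 \iff w\text{ is accepted},\]
provided that $E_h(n)\geq2T$ in the accepting case.

For (c), take a Turing machine that decides an $\mathbf F_h$-complete language
in time $F_h(p(|w|))$ with $p\in\mathcal F_{<h}$. By Lemma~\ref{lem:scale} there
is a constant $c_0$ such that $n:=p(|w|)+c_0$ is large enough. The set
$\Sigma_h[\Pi]$ is fixed, and $w\mapsto I_n[J_w]$ is in $\mathcal F_{<h}$.

For (d), take a machine that decides an $\mathbf F_\omega$-complete language in
time $F_\omega(y)=F_{y+1}(y)$, where $y=p(|w|)$ and $p\in\mathcal F_{<\omega}$.
Now $h:=y+3$ and $n:=y+c_0$ are large enough for a suitable constant $c_0$. The
map $w\mapsto(\Sigma_h[\Pi],\gamma,I_n[J_w])$ is in $\mathcal F_{<\omega}$.
\punto

\section{An Application}
\label{sec:app}

We return to stratified sets. By Proposition~\ref{prop:peel}, an infinite
sequence requires a TGD with an existential variable that is reachable from a
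cycle. Sealing gives a variant of the counterexample of~\cite{msl2009} with only
two TGDs.

\begin{example}\em
Let $\sigma:=P(s,t),P(s,c)\rightarrow P(t,c)$ and
$\lambda:=P(s,t),P(s,c)\rightarrow\exists z\,P(t,z)$. By Lemma~\ref{lem:seal},
$\lambda$ has no outgoing edge, so $\{\sigma,\lambda\}$ is stratified. On
$\{P(o,a),P(o,c)\}$ we can fire $\lambda$ and then $\sigma$ with $t=a$, repeat
this with the new null in place of $a$, and so on forever. \punto
\end{example}

One might hope to recognize the stratified sets that behave in this way. The
next theorem rules this out.

\begin{theorem}\label{thm:undec}\em
It is undecidable whether a stratified set of TGDs is terminating, even if only
full TGDs have outgoing edges in its chase graph. The same holds if only fair
chase sequences are considered.
\end{theorem}

\pf Let $\Sigma$ be a set of TGDs and $I$ an instance. The result $O(I)$ of the
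oblivious chase is the least superset of $I$ with the following property. For
every $\rho=(\phi(\bar x)\rightarrow\exists\bar y\,\psi(\bar x,\bar y))$ in
$\Sigma$, if $\phi(\bar a)\subseteq O(I)$ then
$\psi(\bar a,\bar n_{\rho,\bar a})\subseteq O(I)$. Here $\bar n_{\rho,\bar a}$
are nulls reserved for the pair $(\rho,\bar a)$. Gogacz and
Marcinkowski~\cite{gm2014} proved that it is undecidable, given $\Sigma$,
whether $O(I)$ is finite for all $I$. We reduce this problem to ours.

Give every predicate of $\Sigma$ an additional argument, its {\it tag}. Let
$\phi(\bar x;\bar u)$ be $\phi$ with a new variable $u_i$ as the tag of its
$i$-th atom. Let $\psi(\bar x,\bar y;u)$ be $\psi$ with the tag $u$ on all
atoms. Let $c$ be a new constant and $\bar c$ the tuple of $|\bar y|$ copies of
$c$. With new predicates $\Bad$ and $N_\rho$, the set $\Sigma'$ contains for
each $\rho\in\Sigma$ the TGDs
\begin{align*}
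\mathit{req}_\rho:={}&\phi(\bar x;\bar u)\rightarrow
   \Bad(c),\textstyle\bigwedge_i N_\rho(\bar x,\bar c,c,u_i),\\
\mathit{gen}_\rho:={}&\phi(\bar x;\bar u),\Bad(c),
   \textstyle\bigwedge_i N_\rho(\bar x,\bar c,c,u_i)\\
 &\qquad\rightarrow\exists\bar y,u,w\ N_\rho(\bar x,\bar y,u,w),\Bad(w),\\
\mathit{seal}_\rho:={}&\phi(\bar x;\bar u)\rightarrow N_\rho(\bar x,\bar c,c,c),\\
\mathit{pub}_\rho:={}&N_\rho(\bar x,\bar y,u,w),N_\rho(\bar x,\bar c,c,c),\Bad(c)
   \rightarrow\psi(\bar x,\bar y;u).
\end{align*}

{\it The chase graph.} A step with $\mathit{gen}_\rho$ adds two atoms
$N_\rho(\bar a,\bar n,n',n'')$ and $\Bad(n'')$, where $n'$ and $n''$ are nulls.
The only body atom in $\Sigma'$ that can be mapped to one of them is the first
atom of $\mathit{pub}_\rho$. The other two atoms of such a match are
$N_\rho(\bar a,\bar c,c,c)$ and $\Bad(c)$. They would have been present before
the step and would have satisfied the head of its trigger. So
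$\mathit{gen}_\rho$ has no outgoing edge. All other TGDs are full, and hence
$\Sigma'$ is stratified.

{\it If all $O(I)$ are finite, then $\Sigma'$ is terminating.} Consider a run
with $\Sigma'$ from an arbitrary instance $I'$. Let $I$ consist of all atoms
over the predicates of $\Sigma$ whose arguments are values of $I'$ or constants
of $\Sigma'$. The frontier of $\mathit{gen}_\rho$ is $\bar x$, so it fires at
most once for each value $\bar a$ of $\bar x$. We may therefore name the nulls
that it creates for $\bar y$ by $\bar n_{\rho,\bar a}$. We claim that throughout
the run, for every $u\neq c$,
\begin{enumerate}
\item if $R(\bar b;u)$ is present, then $R(\bar b)\in O(I)$, and
\item if $N_\rho(\bar a,\bar b,u,w)$ is present, then
$\psi(\bar a,\bar b)\subseteq O(I)$.
\end{enumerate}
Both statements hold initially by the choice of $I$. The $N_\rho$-atoms added by
$\mathit{req}_\rho$ and $\mathit{seal}_\rho$ have $u=c$. A step with
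$\mathit{pub}_\rho$ preserves~(1) because of~(2). When $\mathit{gen}_\rho$
fires, no $u_i$ has the value $c$, since otherwise its body would satisfy its
head. Hence $\phi(\bar a)\subseteq O(I)$ by~(1), and (2) is preserved.

As $O(I)$ is finite, only finitely many pairs $(\rho,\bar a)$ satisfy
$\phi(\bar a)\subseteq O(I)$. So the run has finitely many steps with the
$\mathit{gen}_\rho$. After the last one it uses only full TGDs, and thus it is
finite.

{\it If some $O(I)$ is infinite, then $\Sigma'$ has an infinite fair sequence.}
There is an infinite list of distinct pairs
$(\rho_1,\bar a_1),(\rho_2,\bar a_2),\dots$ whose oblivious steps can be
performed from $I$ in this order. Start with $I$, with all atoms tagged by a
constant $o\neq c$. Call a tag {\it good} if it is $o$ or a null created for the
variable $u$. In the sequence that we construct, good tags never occur in
$\Bad$.

We proceed in stages. Before stage $i$, every atom of $I$ and every atom
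obtained in the first $i-1$ oblivious steps is present with a good tag, and
there is no atom $N_{\rho_j}(\bar a_j,\dots)$ with $j\geq i$. In stage $i$, let
$\rho:=\rho_i$ and choose good tags for the atoms of $\phi(\bar a_i)$. Fire
$\mathit{req}_\rho$ for this match unless it is satisfied. The last argument of
every atom $N_\rho(\bar a_i,\dots)$ is now a good tag, so the corresponding
trigger of $\mathit{gen}_\rho$ is violated. Fire it, using the nulls
$\bar n_{\rho,\bar a_i}$ for $\bar y$. Then fire the full TGDs exhaustively,
except for the triggers of $\mathit{req}_{\rho_j}$ and $\mathit{seal}_{\rho_j}$
with $\bar x=\bar a_j$ and $j>i$. This takes finitely many steps. Through
$\mathit{seal}_\rho$ and $\mathit{pub}_\rho$ it adds
$\psi(\bar a_i,\bar n_{\rho,\bar a_i})$ with a good tag, which restores the
invariant.

The resulting sequence is infinite. Each trigger of a full TGD is postponed for
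finitely many stages only. A trigger of $\mathit{gen}_\rho$ is satisfied as soon
as the corresponding trigger of $\mathit{seal}_\rho$ is. So the sequence is
fair. \punto

\section{Conclusions}
\label{sec:concl}

An acyclic chase graph guarantees that every chase sequence ends, but it gives
no feasible bound on when. For a fixed set of height $h$ the worst case lies on
the $h$-th level of the fast-growing hierarchy, and for TGDs the complexity of
relevance rises with the height as well. The topological order proposed
in~\cite{msl2009} to ensure termination is therefore valuable even where
termination is not in doubt. For a fixed set of single-head TGDs with an acyclic
chase graph, every order is polynomial.

Some questions remain. We do not know whether Theorem~\ref{thm:single} survives
the addition of EGDs, or whether two head atoms can reach $E_h$ without the
extra level used in Proposition~\ref{prop:two}. Our proof of
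Theorem~\ref{thm:undec} uses heads with several atoms, so it leaves open whether
termination is decidable for stratified sets of single-head TGDs.

\begin{thebibliography}{99}

\bibitem{blms2011}
J.-F. Baget, M. Lecl\`ere, M.-L. Mugnier, and E. Salvat.
On rules with existential variables: Walking the decidability line.
{\it Artif. Intell.}, 175(9--10), 2011.

\bibitem{bv1984}
C. Beeri and M.~Y. Vardi.
A proof procedure for data dependencies.
{\it J. ACM}, 31(4), 1984.

\bibitem{bckrt2021}
C. Bourgaux, D. Carral, M. Kr\"otzsch, S. Rudolph, and M. Thomazo.
Capturing homomorphism-closed decidable queries with existential rules.
In {\it KR}, 2021.

\bibitem{cglt2025}
D. Carral, L. Gerlach, L. Larroque, and M. Thomazo.
Restricted chase termination: You want more than fairness.
{\it Proc. ACM Manag. Data}, 3(2), 2025.

\bibitem{dv1997}
E. Dantsin and A. Voronkov.
Complexity of query answering in logic databases with complex values.
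In {\it LFCS}, 1997.

\bibitem{dlmu2021}
S. Delivorias, M. Lecl\`ere, M.-L. Mugnier, and F. Ulliana.
Characterizing boundedness in chase variants.
{\it Theory Pract. Log. Program.}, 21(1), 2021.

\bibitem{dnr2008}
A. Deutsch, A. Nash, and J. Remmel.
The chase revisited.
In {\it PODS}, 2008.

\bibitem{fkmp2005}
R. Fagin, P.~G. Kolaitis, R.~J. Miller, and L. Popa.
Data exchange: Semantics and query answering.
{\it Theor. Comput. Sci.}, 336(1), 2005.

\bibitem{gm2014}
T. Gogacz and J. Marcinkowski.
All-instances termination of chase is undecidable.
In {\it ICALP}, 2014.

\bibitem{gikm2022}
L. Gonz\'alez, A. Ivliev, M. Kr\"otzsch, and S. Mennicke.
Efficient dependency analysis for rule-based ontologies.
In {\it ISWC}, 2022. arXiv:2207.09669.

\bibitem{gst2011}
S. Greco, F. Spezzano, and I. Trubitsyna.
Stratification criteria and rewriting techniques for checking chase termination.
{\it PVLDB}, 4(11), 2011.

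\bibitem{hk2024}
P. Hanisch and M. Kr\"otzsch.
Chase termination beyond polynomial time.
In {\it PODS}, 2024. arXiv:2403.16712.

\bibitem{kmr2019}
M. Kr\"otzsch, M. Marx, and S. Rudolph.
The power of the terminating chase.
In {\it ICDT}, 2019.

\bibitem{mms1979}
D. Maier, A.~O. Mendelzon, and Y. Sagiv.
Testing implications of data dependencies.
{\it ACM Trans. Database Syst.}, 4(4), 1979.

\bibitem{msl2009}
M. Meier, M. Schmidt, and G. Lausen.
On chase termination beyond stratification.
Technical report and erratum, arXiv:0906.4228, 2009.

\bibitem{m1967}
M.~L. Minsky.
{\it Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{p1994}
C.~H. Papadimitriou.
{\it Computational Complexity}.
Addison-Wesley, 1994.

\bibitem{s2016}
S. Schmitz.
Complexity hierarchies beyond Elementary.
{\it ACM Trans. Comput. Theory}, 8(1), 2016. arXiv:1312.5686.

\end{thebibliography}

\end{document}
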